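# Rigidity and flexibility of regularized Lagrangian duality for trust-region problems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which bounded trust regions can be described by finitely many convex inequalities, with a Slater point, so that regularized Lagrangian duality holds for every quadratic objective function. We show that if the constraints have locally Lipschitz gradients and the feasible set has dimension at least three, then the feasible set must be an ellipsoid, however many constraints are used. We then show that neither hypothesis can be dropped. In each dimension $n\ge2$, a dense class of convex bodies has such descriptions by continuously differentiable constraints. These bodies need at least $n$ differentiable constraints and, for $n\ge3$, some gradient must fail to be Lipschitz near each boundary point. In the plane, every body bounded by a level curve of a $C^\infty$ strongly convex function has such a description by $C^\infty$ constraints.

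**Keywords** Nonconvex quadratic optimization · Regularized Lagrangian · Strong duality · Trust-region problems · S-lemma · Characterizations of ellipsoids

**Mathematics Subject Classification (2020)** 90C26 · 90C46 · 90C20 · 52A20

## 1 Introduction

The model problem of this paper is the trust-region problem

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,m,\qquad Hx=d,$$

where $f$ is a possibly nonconvex quadratic function, the functions $g_i:\mathbb R^n\to\mathbb R$ are convex but not necessarily quadratic, and the feasible set is bounded. Its regularized Lagrangian dual keeps the linear equalities:

$$(D)\qquad \max_{\lambda\in\mathbb R^m_+}\ \inf_{x\in H^{-1}(d)}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x)\Big\}.$$

We say that *regularized duality* holds if the two optimal values agree and (D) has a solution. The Slater constraint qualification (SCQ) asks for a point $x_0$ with $Hx_0=d$ and $g_i(x_0)<0$ for all $i$.

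Jeyakumar and Li [11, Theorem 3.3] proved that, for a single quadratic constraint, (SCQ) gives regularized duality for every quadratic objective function. Later work refined this theorem [7], added linear inequalities [12], and characterized the pairs of homogeneous quadratic constraints whose semidefinite relaxation is exact for every objective [1]. Beyond quadratic data, there are abstract criteria in terms of image sets [6,8], and duality theorems for convex functions of the squared Euclidean norm [17]. These results do not say which shapes of trust region allow duality for every quadratic objective.

The difficulty is that duality depends on the constraints, and not only on the feasible set. For instance, the problem

$$\min\{x_1x_2\mid x_1^4+x_2^2\le1,\ x_1+x_2=1\}$$

satisfies (SCQ). Its minimizers $(0,1)$ and $(1,0)$ have the different multipliers $1/2$ and $1/4$, so regularized duality fails. Duality is restored by adding the redundant constraint $x_1^2+x_2^2\le1$, with multiplier $1/2$. A limit on extensions of [11] must therefore take all descriptions of the feasible set into account.

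We make two contributions. The first is such a limit (Theorem 3.1). Suppose that $\dim\ker(H)\ge3$, that (SCQ) holds and that the $g_i$ have locally Lipschitz gradients. If regularized duality holds for every quadratic objective, then *the feasible set is an ellipsoid*. Under these hypotheses, the theorem of Jeyakumar and Li thus already covers every possible trust region.

The second contribution is that this rigidity disappears for continuously differentiable constraints (Theorem 4.1). For $n\ge2$, every convex body in $\mathbb R^n$ can be approximated by bodies with a finite convex $C^1$ description that gives regularized duality for every quadratic $f$ and every $(H,d)$ satisfying (SCQ). These bodies need at least $n$ differentiable constraints. We also show that rigidity fails in dimension two, even for $C^\infty$ constraints (Theorem 4.2). These are existence results: we make no claim that the resulting duals are tractable. We do not determine the least number of constraints, or where the transition lies between continuous and Lipschitz gradients.

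Our proof of rigidity uses objective functions with four nearly optimal points close together. A common multiplier for these points forces the cubic form of the boundary to vanish. We finish with a low-regularity version of the Maschke–Pick–Berwald theorem of affine geometry [14]. The closest earlier result is the theorem of Arnold and Tabachnikov [2] on billiards, which yields the case of one constraint with a smooth strictly convex boundary (see Section 2). For flexibility, we prove an S-lemma whose multiplier is a Lipschitz function, and interpolate that function by means of Assouad's embedding [3]. The contrast between the two results recalls the flexibility of $C^1$ isometric embeddings [13].

## 2 Regularized duality and chords

In this section we relate duality to its restrictions to affine subspaces, and in particular to lines.

We first fix the terminology. Quadratic functions are polynomials of degree at most two. A *convex body* is a compact convex set with nonempty interior, and ellipsoids are solid. A *description* of a convex body $F\subset\mathbb R^n$ is a finite family of convex functions $g_i:\mathbb R^n\to\mathbb R$, all negative at some common point, with $F=\{x:g_i(x)\le0\text{ for all }i\}$. By convexity, all the $g_i$ are negative on $\operatorname{int}F$. We write $g_\lambda=\sum_i\lambda_ig_i$.

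A description is *exact* if, for each quadratic $f$ that is nonnegative on $F$, there is $\lambda\in\mathbb R^m_+$ with $f+g_\lambda\ge0$ on $\mathbb R^n$. A function is $C^{2,1}$ if its second derivatives are locally Lipschitz.

**Theorem 2.1** *For a description of a convex body $F$, the following statements are equivalent:*

(i) *The description is exact.*

(ii) *Regularized duality holds for each quadratic $f$ and each $(H,d)$ satisfying (SCQ).*

*Proof* [(ii) ⇒ (i)] Take $H=0$ and $d=0$.

[(i) ⇒ (ii)] We may assume that (P) has value $0$. By compactness, the numbers
$$\varepsilon_j=-\min_{x\in F}\{f(x)+j\|Hx-d\|^2\}$$
tend to $0$. By (i), there are $\lambda^j\ge0$ with $f+\varepsilon_j+g_{\lambda^j}\ge0$ on $H^{-1}(d)$. Evaluation at the Slater point shows that the $\lambda^j$ are bounded. A cluster point $\lambda$ satisfies $f+g_\lambda\ge0$ on $H^{-1}(d)$, and weak duality completes the proof. □

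**Corollary 2.1** *Let $F$ have an exact description by differentiable functions. Let $a,b\in\partial F$ be such that the segment $[a,b]$ meets $\operatorname{int}F$. Then there is $\lambda\ge0$, supported on the constraints active at both $a$ and $b$, such that*

$$\nabla g_\lambda(a)^T(a-b)=\nabla g_\lambda(b)^T(b-a)=1.\tag{2.1}$$

*Proof* Theorem 2.1, applied to the line through $a$ and $b$, gives $\lambda\ge0$ with
$$t(1-t)+g_\lambda(a+t(b-a))\ge0\quad\text{for all }t\in\mathbb R.$$
Since $a,b\in F$, equality holds at $t=0$ and $t=1$. This gives the claim on the support. The derivative also vanishes at these points, which is (2.1). □

We call a set $Z\subset\partial F$ *balanced* if one can choose a nonzero outward normal $\nu(a)$ at each $a\in Z$ so that

$$(\nu(a)+\nu(b))^T(b-a)=0\quad\text{for all }a,b\in Z.\tag{2.2}$$

Every quadratic $Q$ satisfies $(\nabla Q(a)+\nabla Q(b))^T(b-a)=2(Q(b)-Q(a))$. So a connected open piece of $\partial F$ on which $Q=0$ and $\nabla Q\neq0$ is balanced. We shall need the following converse.

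**Lemma 2.1** *Let $Z$ be balanced, with affine hull $A$. Then there is a quadratic function $Q$ on $A$ that vanishes on $Z$ and whose derivative at each $a\in Z$ is the restriction of $\nu(a)^T$ to the directions of $A$.*

*Proof* The affine functions $N_a(x)=\nu(a)^T(x-a)$ on $A$ satisfy $N_a(b)=N_b(a)$ for $a,b\in Z$. Choose an affine basis $(b_i)$ of $A$ from $Z$, with barycentric coordinates $\beta_i$, and define the symmetric function
$$B(x,y)=\sum_{i,j}N_{b_i}(b_j)\beta_i(x)\beta_j(y).$$
For $a\in Z$ we have $B(a,b_j)=N_{b_j}(a)=N_a(b_j)$, and so $B(a,\cdot)=N_a$. Take $Q(x)=B(x,x)/2$. □

If $m=1$ and $\partial F$ is smooth and strictly convex, Corollary 2.1 says that all of $\partial F$ is balanced. Then $F$ is an ellipsoid by [2, Theorem 3]. For $m\ge2$ this argument fails, because $\lambda$ varies with the chord.

## 3 Trust-region problems with Lipschitz gradients

In this section we prove the rigidity theorem. We first show that duality improves the regularity of the boundary, and then examine the boundary to third order.

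A *chart* at a point of $\partial F$ is a system of affine coordinates $(x,z)\in\mathbb R^{n-1}\times\mathbb R$ with that point as origin and with an interior point of $F$ on the positive $z$-axis. Near the origin, $F$ is the epigraph of a convex Lipschitz function $u$ on a small ball $U$. We put
$$w_i(x)=-\partial_zg_i(x,u(x)),\qquad w_\lambda=\sum_i\lambda_iw_i.$$
If the gradients $\nabla g_i$ are Lipschitz near the graph of $u$, then the $w_i$ are Lipschitz.

**Lemma 3.1** *Let $n\ge2$, and let $F$ have an exact description by functions with locally Lipschitz gradients. Then, in each sufficiently small chart, $u$ is $C^{2,1}$ and $\nabla^2u\succ0$.*

*Proof* If $g_i$ is active at the origin, then $w_i(0)>0$ by convexity. Shrink $U$ so that no other constraint is active over $U$, and so that these $w_i$ are bounded away from zero. Then $\log w_\lambda$ is $L$-Lipschitz for every nonzero $\lambda\ge0$ supported on these constraints, with $L$ independent of $\lambda$. We may assume that $L\operatorname{diam}U\le1$.

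Let $u$ be differentiable at $x$ and $y$, with gradients $p$ and $q$. A constraint active at $(x,u(x))$ has gradient $w_i(x)(p,-1)$ there. If $u$ is not affine on $[x,y]$, then (2.1) gives

$$u(x)-u(y)-q^T(x-y)\le e^{L\|x-y\|}\big(u(y)-u(x)-p^T(y-x)\big).\tag{3.1}$$

If $u$ is affine on $[x,y]$, both sides vanish. Each subdifferential of $u$ is the convex hull of limits of gradients [16, Theorem 25.6]. Hence (3.1) holds for all $x,y\in U$, $p\in\partial u(x)$ and $q\in\partial u(y)$.

Let $\psi$ be the restriction of $u$ to a line, parametrized by arc length. For $p\in\partial\psi(s)$ and $t\ne s$, put
$$R_s(t)=\frac{\psi(t)-\psi(s)-p(t-s)}{(t-s)^2}.$$
At points $t$ where $\psi$ is differentiable, $R_s'(t)=(R_t(s)-R_s(t))/(t-s)$. So (3.1), used in both directions, gives $|R_s'|\le2LR_s$ almost everywhere. Thus $R_s$ has finite one-sided limits $R_\pm(s)$ at $s$. In particular, $\psi$ is differentiable at $s$.

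For $s<t$, comparing $R_+(s)$, $R_s(t)$, $R_t(s)$ and $R_-(t)$ in turn shows that they agree within a factor $e^{5L(t-s)}$. Now take $s'<s<t$ and compare $R_-(s)$, $R_+(s')$, $R_-(t)$ and $R_+(s)$. Letting $s',t\to s$ gives $R_-(s)=R_+(s)$. Since
$$\frac{\psi'(t)-\psi'(s)}{t-s}=R_s(t)+R_t(s),$$
the second derivative $\psi''=2R_\pm$ exists everywhere, and

$$\psi''(t)\le e^{5L|t-s|}\psi''(s)\quad\text{for all }s,t.\tag{3.2}$$

As $u$ is Lipschitz, (3.2) bounds $\psi''$, and hence also its Lipschitz constant, uniformly over the lines that meet $\frac12U$. So the third differences of $u$ with step $h$ are $O(\|h\|^3)$ on $\frac12U$. All third directional derivatives of $u$, in the sense of distributions, are therefore bounded there. By polarization, $u$ is $C^{2,1}$ on $\frac12U$.

Finally, by (3.2), if $\psi''$ vanishes at one point then it vanishes identically. A singular Hessian would thus give a segment in $\partial F$. The same fact, in a chart at an endpoint of a maximal such segment, would extend that segment. This contradiction shows that $\nabla^2u\succ0$. □

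The next lemma is the main step.

**Lemma 3.2** *Let $n\ge3$, and let $F$ have an exact description. Suppose that, in some chart, $u$ is $C^{2,1}$, $\nabla^2u\succ0$, and the $g_i$ have Lipschitz gradients near the graph of $u$. Then for almost every $x\in U$ there is a linear form $\ell_x$ such that*

$$D^3u(x)[e,e,e]=3\,\ell_x(e)\,D^2u(x)[e,e]\quad\text{for all }e.\tag{3.3}$$

*Proof* By Rademacher's theorem, $\nabla^2u$ and all the $w_i$ are differentiable at almost every point. Fix such a point. After an affine change of coordinates that preserves $\partial_z$, we may assume that it is the origin and that
$$u(x)=\|x\|^2+T(x)+o(\|x\|^3),$$
where $T$ is a cubic form. We must show that $T(x)/\|x\|^2$ is linear, and it suffices to do so on each two-dimensional subspace. By Theorem 2.1 we may therefore assume that $n=3$. After a rotation,
$$T(x)=\|x\|^2\,b^Tx+\gamma(x_1^3-3x_1x_2^2),\qquad\gamma\ge0.$$
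Suppose that $\gamma>0$. For small $\varepsilon>0$, consider the quadratic function

$$f_\varepsilon(x,z)=z^2+\varepsilon\big(z-\|x\|^2-z\,b^Tx\big)+\tfrac14\varepsilon^2\gamma^2\|x\|^2.$$

Uniformly for bounded $y$,

$$f_\varepsilon(\varepsilon y,u(\varepsilon y))=\varepsilon^4\big(S(y)+o(1)\big),\tag{3.4}$$

where
$$S(y)=\|y\|^4+\gamma(y_1^3-3y_1y_2^2)+\tfrac14\gamma^2\|y\|^2\ \ge\ \|y\|^2\big(\|y\|-\tfrac\gamma2\big)^2.$$
The polynomial $S$ vanishes at $y^0=0$, and at the vertices $y^1,y^2,y^3$ of an equilateral triangle inscribed in the circle $\|y\|=\gamma/2$.

We claim that $\mu_\varepsilon:=\min_Ff_\varepsilon=o(\varepsilon^4)$. Clearly $\mu_\varepsilon\le0$. By the expansion of $u$, convexity and compactness, $z\ge c\|x\|^2$ on $F$ for some $c>0$. So a minimizer satisfies $z^2\le O(\varepsilon)z$, and hence tends to the origin. Near the origin, $\partial_zf_\varepsilon=2z+\varepsilon(1-b^Tx)$ is positive on $F$, so the minimizer lies on the graph of $u$. On the graph,
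$$f_\varepsilon\ge c^2\|x\|^4-O(\varepsilon)\|x\|^3.$$
The minimizer therefore has $\|x\|=O(\varepsilon)$, and the claim follows from (3.4).

By exactness, there is $\lambda=\lambda(\varepsilon)\ge0$ with

$$f_\varepsilon-\mu_\varepsilon+g_\lambda\ge0\quad\text{on }\mathbb R^3.\tag{3.5}$$

The positive $z$-axis meets $\operatorname{int}F$, so convexity gives $g_i(0,\varepsilon)\le-c'\varepsilon$ for all $i$, with $c'>0$. Since $f_\varepsilon(0,\varepsilon)=2\varepsilon^2$, it follows that $\lambda=O(\varepsilon)$. The differentiability of the $w_i$ at $0$ now provides affine functions $A_\varepsilon$ such that, for fixed $y$,
$$w_\lambda(\varepsilon y)=\varepsilon-\varepsilon^2b^Ty+\varepsilon^2A_\varepsilon(y)+o(\varepsilon^2).$$

For small $\delta$ of either sign, we have
$$\begin{aligned}g_i(x,u(x)+\delta)&\le-w_i(x)\delta+O(\delta^2),\\ f_\varepsilon(x,u(x)+\delta)&=f_\varepsilon(x,u(x))+\delta\big(2u(x)+\varepsilon-\varepsilon b^Tx\big)+\delta^2.\end{aligned}$$
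Insert $x=\varepsilon y^j$ and $\delta=\varepsilon^2\tau$ in (3.5), and divide by $\varepsilon^4$. For each fixed $\tau\in\mathbb R$ we get
$$\tau\big(2\|y^j\|^2-A_\varepsilon(y^j)\big)+\tau^2+o(1)\ge0,\qquad j=0,1,2,3.$$
Taking $\tau$ arbitrarily small and of both signs shows that $A_\varepsilon(y^0)\to0$, while $A_\varepsilon(y^j)\to\gamma^2/2$ for $j=1,2,3$. But $A_\varepsilon$ is affine and $y^0=(y^1+y^2+y^3)/3$. This contradicts $\gamma>0$. □

For smooth $u$, the next statement is the Maschke–Pick–Berwald theorem [14]. We include a proof because (3.3) is only known almost everywhere.

**Lemma 3.3** *Let $n\ge3$. Let $u$ be a $C^{2,1}$ function on an open subset of $\mathbb R^{n-1}$, with $\nabla^2u\succ0$, that satisfies (3.3) almost everywhere. Then the graph of $u$ lies locally in the zero set of a quadratic function whose gradient does not vanish on it.*

*Proof* Subscripts on $u$ and $h$ denote derivatives in $x$. Polarizing (3.3) gives
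$$u_{ijk}=u_{ij}\ell_k+u_{jk}\ell_i+u_{ik}\ell_j.$$
Contraction with the inverse Hessian yields $\nabla\log\det\nabla^2u=(n+1)\ell$. So the locally Lipschitz function $h=(\det\nabla^2u)^{-1/(n+1)}$ satisfies

$$hu_{ijk}+h_ku_{ij}+h_iu_{jk}+h_ju_{ik}=0\quad\text{a.e.}\tag{3.6}$$

Use $y=\nabla u(x)$ as local coordinates, ranging over a box. Then (3.6) reads
$$d(hu_{ij})=-h_i\,dy_j-h_j\,dy_i.$$
For $i=j$, this shows that $hu_{ii}$ depends only on $y_i$, and so $h_i=p_i(y_i)$ almost everywhere, for some function $p_i$. For $i\ne j$, equality of mixed derivatives gives $p_i'(y_i)=p_j'(y_j)$ as distributions. Since $n-1\ge2$, all the $p_i'$ equal one constant $\alpha$.

Hence $h=\alpha u+\beta$ for an affine function $\beta$ of $x$. Now (3.6) says that all third derivatives of $q:=\frac12\alpha u^2+\beta u$ vanish, so $q$ is quadratic. The function $Q(x,z)=\frac12\alpha z^2+\beta(x)z-q(x)$ vanishes on the graph, where $\partial_zQ=h>0$. □

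**Theorem 3.1** (Rigidity Theorem) *Let $\dim\ker(H)\ge3$, and let $F$ be a convex body in the affine space $H^{-1}(d)$. Then the following statements are equivalent:*

(i) *$F$ is an ellipsoid.*

(ii) *There are finitely many convex functions $g_i$ with locally Lipschitz gradients such that $F$ is the feasible set of (P), (SCQ) holds, and regularized duality holds for each quadratic $f$.*

*Proof* [(i) ⇒ (ii)] Describe $F$ by one convex quadratic inequality and apply [11, Theorem 3.3].

[(ii) ⇒ (i)] Identify $H^{-1}(d)$ with a Euclidean space. The restrictions of the $g_i$ form an exact description of $F$. By Lemmas 3.1–3.3, $\partial F$ has positive curvature, and near each of its points it lies in the zero set of a quadratic $Q$ with nonzero gradient.

Let another quadratic $Q'$ vanish on an open piece of $\partial F$ on which $Q$ vanishes, and let $a$ be a point of that piece. For a suitable $c$, the function $Q'-cQ$ vanishes at $a$ together with its gradient. It therefore vanishes on every line joining $a$ to another point of the piece. By positive curvature these lines cover a nonempty open set, and so $Q'=cQ$.

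Since $\partial F$ is connected, one nonzero quadratic $Q$ vanishes on all of $\partial F$. We may assume that $Q(x_0)<0$ for some $x_0\in\operatorname{int}F$. On each line through $x_0$, the two roots of $Q$ are the endpoints of the chord of $F$. Hence $Q$ has a positive definite Hessian and $F=\{Q\le0\}$. □

Under (SCQ), the limit argument of Theorem 2.1 shows that a zero duality gap implies dual attainment. So, for a non-ellipsoidal convex body of dimension at least three, every description with locally Lipschitz gradients leaves a positive gap for some quadratic objective. An example is $\{x\in\mathbb R^3:\sum_i(x_i^2+x_i^4)\le1\}$.

## 4 Non-ellipsoidal trust regions with regularized duality

In this section we construct two classes of exact descriptions. Throughout, $n\ge2$, $\varphi:\mathbb R^n\to\mathbb R$ is a $C^\infty$ strongly convex function with negative minimum, and $F=\{\varphi\le0\}$. A *modulus* is a continuous nondecreasing function $\omega$ on $\mathbb R_+$ with $\omega(0)=0$.

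We use the following case of the convex extension theorem of Azagra and Mudarra [4]. Let $G$ be a continuous vector field on a compact set $X\subset\mathbb R^n$. Suppose that $G(y)^T(x-y)$ is negative for distinct $x,y\in X$, and is $o(\|x-y\|)$ uniformly. Then some convex $C^1$ function on $\mathbb R^n$ vanishes on $X$ and has gradient $G$ there.

**Lemma 4.1** *Let $\varepsilon>0$, let $0<c\le C$ and let $\omega$ be a modulus. Let $W$ be a compact set of positive functions in a finite-dimensional space $V$ of continuous functions on $N=\{|\varphi|\le\varepsilon\}$. Let $\mathcal F$ be a set of quadratic functions, each of which satisfies*

$$f+\max\{c\varphi,C\varphi\}\ge0\quad\text{on }\mathbb R^n,\tag{4.1}$$

$$f+w\varphi\ge-|\varphi|\,\omega(|\varphi|)\quad\text{on }N,\ \text{for some }w\in W.\tag{4.2}$$

*Then $F$ has a $C^1$ description such that each $f\in\mathcal F$ satisfies $f+g_\lambda\ge0$ on $\mathbb R^n$ for some $\lambda\ge0$. If $V$ consists of $C^\infty$ functions and $\omega$ is linear, the description can be chosen $C^\infty$.*

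*Proof* Covering $W$ by finitely many small cubes in $V$, we find positive functions $w_1,\dots,w_m\in V$ whose convex hull contains $W$. By [4], there are convex $C^1$ functions $\gamma_i$ with $\gamma_i=0$ and $\nabla\gamma_i=w_i\nabla\varphi$ on $\partial F$.

In the smooth case we construct $\gamma_i$ directly. For large $M$, the function $w_i\varphi+M\varphi^2$ has a positive definite Hessian on a collar $\{|\varphi|<\eta\}$. Take its smoothed maximum with $-\eta'$ and $\Lambda(\varphi-\eta/2)$, where $\eta'>0$ is small and $\Lambda$ is large. The result is unchanged near $\partial F$. It equals $-\eta'$ near the inner edge of the collar and $\Lambda(\varphi-\eta/2)$ near the outer edge, and so it extends to a $C^\infty$ convex function $\gamma_i$ on $\mathbb R^n$.

In both cases $\gamma_i$ has the sign of $\varphi$. Add to it a smooth convex nondecreasing function of $\varphi$ that vanishes for $\varphi\le\varepsilon/2$ and exceeds $\varphi$ for $\varphi\ge\varepsilon$. Then there is $\kappa\ge1$ such that, off $\partial F$, we have $\gamma_i/\varphi\ge1/\kappa$ everywhere and $\gamma_i/\varphi\le\kappa$ on $\{\varphi\le\varepsilon\}$.

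Moreover, $\gamma_i-w_i\varphi=o(|\varphi|)$ uniformly, and this difference is $O(\varphi^2)$ in the smooth case. After enlarging $\omega$, which stays linear in the smooth case, each $f\in\mathcal F$ has a probability vector $\lambda$ with

$$f+\sum_i\lambda_i\gamma_i\ge-|\varphi|\,\omega(|\varphi|)\quad\text{on }N.\tag{4.3}$$

Fix $\varepsilon'\in(0,\varepsilon]$ with $2\kappa\,\omega(2\kappa^2\varepsilon')<1/2$. For small $\delta,\theta>0$, choose a convex $C^1$ function $\chi$ with $\chi(0)=0$ and $\chi'(0)=1$, such that $\chi'=\theta$ on $(-\infty,-\delta]$, $\chi'=1/\theta$ on $[\delta,\infty)$, and
$$|\chi'(s)-1|\ge2\kappa\,\omega(2\kappa|s|)\quad\text{for }|s|\le\kappa\varepsilon'.$$
If $\omega$ is linear, $\chi$ can be taken $C^\infty$. For sufficiently small $\delta$ and $\theta$, integration gives
$$\chi(s)\ge\begin{cases}s+\kappa|s|\,\omega(\kappa|s|),&|s|\le\kappa\varepsilon',\\ cs/\kappa,&s\le-\varepsilon'/\kappa,\\ C\kappa s,&s\ge\varepsilon'/\kappa.\end{cases}$$

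The functions $g_i=\chi\circ\gamma_i$ are convex and have the sign of $\varphi$. Where $|\varphi|\le\varepsilon'$, we have $g_i\ge\gamma_i+|\varphi|\omega(|\varphi|)$. Elsewhere, $g_i\ge\max\{c\varphi,C\varphi\}$. The conclusion follows from (4.3) and (4.1). □

### 4.1 A dense class with continuously differentiable constraints

Let $\mathcal P_k$ be the set of polynomials $\varphi$ of degree at most $2k$ that have a negative minimum and satisfy
$$\nabla^2\varphi(x)\succeq c\,(1+\|x\|^{2k-2})I_n\quad\text{for some }c>0\text{ and all }x.$$
This is an open subset of the space of polynomials of degree at most $2k$. We use the standard facts on dimensions and connected components of semialgebraic sets [5].

**Lemma 4.2** *Let $k>2(n+1)^2$. For all $\varphi$ in an open dense subset $\mathcal G_k$ of $\mathcal P_k$, every balanced subset of $\partial F$ has fewer than $k$ points.*

*Proof* Suppose that distinct points $a_1,\dots,a_k$ form a balanced set, with normals $\rho_j\nabla\varphi(a_j)$. Let their affine hull $A$ have dimension $e$, and take $Q$ from Lemma 2.1. Then

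$$\varphi(a_j)=0,\qquad\nabla_A\varphi(a_j)=\rho_j^{-1}\nabla_AQ(a_j),\qquad j=1,\dots,k,\tag{4.4}$$

where $\nabla_A$ is the gradient along $A$. By strict convexity these gradients are nonzero, so each $a_j$ is a regular zero of $Q$.

The pair $(A,Q)$ depends on at most $2(n+1)^2$ parameters. Each pair $(a_j,\rho_j)$ depends on $e$ more. For fixed parameters, (4.4) imposes $k(e+1)$ independent affine conditions on $\varphi$, since polynomials of degree $2k-1$ interpolate arbitrary values and gradients at $k$ points. So the polynomials in question lie in a semialgebraic set of codimension at least $k-2(n+1)^2>0$. Such a set is nowhere dense. □

We next prove an S-lemma with a variable multiplier. The reduction to lines is familiar from proofs of the classical S-lemma [9,15].

**Lemma 4.3** *For each $\varphi\in\mathcal P_k$ there is $M\ge1$ with the following property. If a quadratic $f$ is nonnegative on $F$ but not on $\mathbb R^n$, then, after multiplying $f$ by a positive constant,*

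$$f+\rho\varphi\ge0\ \text{ on }\mathbb R^n\quad\text{for some $M$-Lipschitz }\rho:\mathbb R^n\to[1,M].\tag{4.5}$$

*Proof* Put $r=-f/\varphi$ off $\partial F$. Let $x\in\operatorname{int}F$ and $y\notin F$. Parametrize the line through them by arc length, and let $[a,b]$ be its intersection with $F$. On this line $\varphi(t)=(t-a)(t-b)h(t)$, where
$$h(t)=\int_0^1\!\!\int_0^{1-\alpha}\varphi''\big((1-\alpha-\beta)a+\beta b+\alpha t\big)\,d\beta\,d\alpha.$$

By the definition of $\mathcal P_k$, there is $L$ with $|\varphi'''|\le L\varphi''$ along all lines. Hence $|h'|\le Lh$. Also, $h$ has a uniform positive lower bound, and a uniform upper bound on $[a,b]$. Thus
$$h(x)/h(y)\le\min\{C,e^{L\|x-y\|}\},$$
where $C\ge1$ depends only on $\varphi$.

The S-lemma in one variable gives $\sigma\ge0$ with $f+\sigma(t-a)(t-b)\ge0$ on the line. So $r(y)h(y)\le\sigma\le r(x)h(x)$, and
$$r(y)\le\min\{C,e^{L\|x-y\|}\}\,r(x).$$
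Since $r(y)>0$ for some $y\notin F$, we can scale $f$ so that $\inf_{\operatorname{int}F}r=1$. Define
$$\rho(y)=\min\Big\{C,\ \inf_{x\in\operatorname{int}F}e^{L\|x-y\|}r(x)\Big\},\qquad y\in\mathbb R^n.$$
Then $1\le\rho\le C$ and $\log\rho$ is $L$-Lipschitz. Moreover, $\rho\le r$ on $\operatorname{int}F$ and $\rho\ge r$ outside $F$. This proves (4.5). □

Assouad's theorem [3] implies that, for each compact $B\subset\mathbb R^n$ and each $K\ge2$, there is a continuous map $\Psi$ from $B$ into some $\mathbb R^D$ with $\|\Psi(x)-\Psi(y)\|\ge\|x-y\|^{1/K}$. This is where functions that are not Lipschitz enter the construction.

**Lemma 4.4** *Let $B\subset\mathbb R^n$ be compact, $K\ge2$ an integer and $M\ge1$. There is a compact set $W$ of positive functions, in a finite-dimensional space of continuous functions on $B$, with the following property. For each $M$-Lipschitz $\rho:B\to[1,M]$ and each set of at most $K$ points of $B$, some $w\in W$ agrees with $\rho$ on that set.*

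*Proof* Take $\Psi$ as above, and let $x_i$ be the given points. There is $\eta>0$, depending only on $K$ and $D$, such that some unit vector $e$ satisfies
$$|e^T(\Psi(x_i)-\Psi(x_j))|\ge\eta\|\Psi(x_i)-\Psi(x_j)\|\quad\text{for all }i,j.$$
Indeed, for small $\eta$ each pair excludes less than a fraction $K^{-2}$ of the sphere.

Put $s_i=e^T\Psi(x_i)$, numbered in increasing order, and $v_i=\sqrt{\rho(x_i)-1/2}$. Then $|v_i-v_j|\le M\eta^{-K}|s_i-s_j|^K$. By induction on $l$, the divided differences satisfy
$$|v[s_i,\dots,s_{i+l}]|\le2^{l-1}M\eta^{-K}(s_{i+l}-s_i)^{K-l},\qquad1\le l<K.$$
By Newton's formula, the interpolating polynomial $p$ with $p(s_i)=v_i$ has coefficients bounded independently of $\rho$ and of the points.

Let $W$ consist of all functions $\frac12+p(e^T\Psi)^2$, where $\|e\|=1$, $\deg p<K$ and the coefficients of $p$ obey this bound. These functions are polynomials of bounded degree in $\Psi$, so they lie in a finite-dimensional space. □

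**Theorem 4.1** (Flexibility Theorem) *Let $n\ge2$, $k>2(n+1)^2$, $\varphi\in\mathcal G_k$ and $F=\{\varphi\le0\}$. Then the following statements hold:*

(i) *$F$ has an exact description by $C^1$ functions. With these constraints, regularized duality holds for each quadratic $f$ and each $(H,d)$ satisfying (SCQ).*

(ii) *Every exact description of $F$ by differentiable functions has $m\ge n$.*

(iii) *If $n\ge3$, then, for every exact description of $F$, there is no boundary point near which all the $g_i$ have Lipschitz gradients.*

*As $k$ and $\varphi$ vary, these bodies are dense among all convex bodies in the Hausdorff metric.*

*Proof* (i) Let $\mathcal F$ be the set of quadratic functions satisfying (4.5). They satisfy (4.1) with $c=1$ and $C=M$. By Lemmas 4.1 and 4.3 and Theorem 2.1, it suffices to establish (4.2). For $f\in\mathcal F$, put
$$\Theta_f=f+(M+1)|\varphi|.$$
Then $\Theta_f\ge|\varphi|$, so the sublevel sets of $\Theta_f$ are compact.

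We first choose interpolation nodes. The sets of local minimizers of $f+(M+1)|\varphi|$, as $f$ ranges over all quadratics, form a semialgebraic family. So each of them has at most $K$ connected components, for some $K\ge2$ independent of $f$. A function on $\mathbb R^n$ has only countably many local minimum values, and so $\Theta_f$ is constant on each component. Choose one *node* in each component.

Every connected component $Z$ of $\{\Theta_f\le t\}$ contains a node. Indeed, this sublevel set has finitely many components, so a minimizer of $\Theta_f$ on $Z$ is a local minimizer on $\mathbb R^n$. Its component in the set of local minimizers lies in $Z$.

Let $\Delta(t)$ be the supremum of the diameters of all such $Z$, over all $f\in\mathcal F$. We claim that

$$\Delta(t)\to0\quad\text{as }t\downarrow0.\tag{4.6}$$

Otherwise there are $t_j\to0$, functions $f_j\in\mathcal F$ with multipliers $\rho_j$ as in (4.5), and components $Z_j$ of $\{\Theta_{f_j}\le t_j\}$ whose diameters are bounded away from zero. Along a subsequence, $\rho_j\to\rho$ locally uniformly, and $Z_j$ converges in the Hausdorff metric to a connected set $Z\subset\partial F$ of positive diameter.

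Let $a\ne b$ be points of $Z$, and choose $a_j,b_j\in Z_j$ converging to them. Then $f_j(a_j)$ and $f_j(b_j)$ tend to $0$. Write
$$f_j(a_j+s(b_j-a_j))=(1-s)f_j(a_j)+sf_j(b_j)+c_js(1-s).$$
Inequality (4.5), at $s=1/2$ and at $s=2$, shows that the $c_j$ are bounded. A cluster point $c_*$ satisfies
$$c_*s(1-s)+(\rho\varphi)(a+s(b-a))\ge0\quad\text{for all }s\in\mathbb R.$$
The left side vanishes at $s=0$ and $s=1$. It is differentiable there, because $\rho$ is continuous and $\varphi(a)=\varphi(b)=0$. Hence
$$\rho(a)\nabla\varphi(a)^T(a-b)=c_*=\rho(b)\nabla\varphi(b)^T(b-a).$$
Thus $Z$ is an infinite balanced set, contrary to Lemma 4.2. This proves (4.6).

Now take $W$ from Lemma 4.4 with $B=\{\varphi\le1\}$. Put $M'=M+1+\max_{w\in W}\|w\|_\infty$ and $\varepsilon=1/M'$. Given $f\in\mathcal F$ with multiplier $\rho$, choose $w\in W$ that agrees with $\rho$ at the nodes lying in $B$.

Let $\delta=|\varphi(x)|\le\varepsilon$. If $\Theta_f(x)\ge M'\delta$, then $f(x)+w(x)\varphi(x)\ge0$. Otherwise $x$ lies within distance $\Delta(M'\delta)$ of a node in $B$. The functions $w-\rho$ are equicontinuous, so (4.6) gives $|w(x)-\rho(x)|\le\omega(\delta)$ for a modulus $\omega$ independent of $f$. By (4.5),
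$$f(x)+w(x)\varphi(x)\ge(w(x)-\rho(x))\varphi(x)\ge-\delta\,\omega(\delta).$$
This is (4.2).

(ii) Choose a boundary point with the fewest active constraints. On a small closed $(n-1)$-dimensional cell of $\partial F$ around it, the active set $I$ is constant. For $i\in I$ we have $\nabla g_i=w_i\nabla\varphi$ on this cell, where $w_i$ is positive and continuous. Put $\rho=\sum_{i\in I}w_i$.

If $m<n$, then $(w_i/\rho)_{i\in I}$ maps the cell continuously into a simplex of dimension at most $n-2$. A continuous map from a compact metric space to a separable metric space of smaller dimension has a fibre of positive dimension [10, Theorem VI.7]. By (2.1), such a fibre is balanced, with normals $\rho\nabla\varphi$. This contradicts Lemma 4.2.

(iii) Otherwise, Lemmas 3.2 and 3.3 would give an open piece of $\partial F$ on which a quadratic vanishes with nonzero gradient. A connected such piece is balanced, again contrary to Lemma 4.2.

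To prove density, it suffices to approximate a polytope $\{x:v_j^Tx\le1,\ j=1,\dots,l\}$. Choose $R>0$ with $v_j^Tx>-R$ on it for all $j$. The zero sublevel sets of
$$\sum_{j=1}^l\Big(\frac{v_j^Tx+R}{1+R}\Big)^{2k}-1$$
converge to the polytope as $k\to\infty$. Adding a small positive multiple of $\|x\|^2+\|x\|^{2k}$ gives an element of $\mathcal P_k$, and a further small perturbation gives an element of $\mathcal G_k$. □

### 4.2 A class of planar trust regions

Our last result shows that the bound $\dim\ker(H)\ge3$ in Theorem 3.1 cannot be lowered.

**Theorem 4.2** *Let $\varphi:\mathbb R^2\to\mathbb R$ be $C^\infty$ and strongly convex, with negative minimum. Then $F=\{\varphi\le0\}$ has an exact description by $C^\infty$ functions.*

*Proof* The cone $\mathcal K$ of quadratics that are nonnegative on $F$ is closed and pointed, so it is generated by its extreme rays. Call $f\in\mathcal K$ *trivial* if it is nonnegative on $\mathbb R^2$. Let $\mathcal F$ be the closure of the set of nontrivial extreme elements of norm one. It suffices to verify the hypotheses of Lemma 4.1 for the compact set $\mathcal F$. Near $\partial F$ we use smooth coordinates $(s,t)$, where $s\in\partial F$ and $t=\varphi$.

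Suppose that $f\in\mathcal K$ vanishes together with its gradient at some $a\in F$. Then $f$ is a quadratic form in $x-a$ that is nonnegative on a half-plane, and so $f$ is trivial. Thus a nontrivial $f\in\mathcal K$ is positive on $\operatorname{int}F$, and $\partial_tf<0$ at its zeros on $\partial F$.

We claim that no element of $\mathcal F$ is trivial. Let $\operatorname{mult}(f)$ be the number of zeros of $f|_{\partial F}$, counted with multiplicity. Suppose that a nontrivial $f\in\mathcal K$ has $\operatorname{mult}(f)\le4$. It has either at most two double zeros or one quadruple zero. Using a line through the double zeros, or the tangent at the quadruple zero, we find a nonzero affine function $\ell$ with $\ell^2=O(f)$ on $\partial F$. Near each zero, $f(s,t)\ge f(s,0)+c|t|$ for $t\le0$ and some $c>0$. Hence $\ell^2=O(f)$ on $F$, and $f$ is not extreme.

On the other hand, a nonzero trivial $f$ dominates the square of a nonzero affine function. Since $\partial F$ has positive curvature, $\operatorname{mult}(f)\le4$. By Rolle's theorem, the same bound holds for all quadratics near $f$. This proves the claim.

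By compactness, there is now $K>0$ such that
$$w_f(s)=Kf(s,0)-\partial_tf(s,0)$$
is positive for all $f\in\mathcal F$ and all $s$. The $w_f$ form a compact subset of a finite-dimensional space of smooth functions. By Taylor's formula, there is $M$ such that, for all $f\in\mathcal F$ and all small $|t|$,
$$f(s,t)+w_f(s)t\ge(1+Kt)f(s,0)-Mt^2\ge-Mt^2.$$
This is (4.2) with a linear modulus. It also gives (4.1) near $\partial F$, for small $c$ and large $C$. On the rest of $F$, (4.1) follows from positivity and compactness. On the rest of the plane, it follows from the quadratic lower bound on $\varphi$. Lemma 4.1 completes the proof. □
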